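\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\title{A short proof of singular vector universality\\ for sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q=TXX^*T^*$, where $\sqrt N X$ is a real $M\times N$ matrix with independent standardized entries having bounded moments of every order, and $M$ is comparable to $N$. Suppose that $T^*T$ is diagonal, with spectrum bounded away from $0$ and $\infty$, and that the associated deformed Marchenko--Pastur law is regular. Ding's theorem says that the components of the singular vectors of $TX$ have the same asymptotic distribution as for Gaussian $X$ near the spectral edges, and also in the bulk if four moments match. We give a short proof from the anisotropic local law and eigenvalue rigidity. Exact contour formulas replace the usual approximations by Green functions, and third moments are handled by changing the sign of a column. The necessary level repulsion is proved by one integration by parts.
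\end{abstract}

\section{Introduction}

Principal component analysis reads the structure of multivariate data from the spectral decomposition of a sample covariance matrix. When the dimension $M$ grows in proportion to the sample size $N$, the eigenvalues of this matrix are well understood. Their global distribution goes back to Marchenko and Pastur \cite{MP}, and Knowles and Yin \cite{KY1} proved a local law, rigidity and edge universality for general regular populations.

The first universality theorems for individual eigenvectors concerned Wigner matrices and are due to Knowles and Yin \cite{KY} and to Tao and Vu \cite{TV}. Bloemendal, Knowles, Yau and Yin \cite{BKYY} treated populations that differ from the identity by a matrix of bounded rank. Ding \cite{D} carried the method of \cite{KY} over to $Q=TXX^*T^*$ with $T^*T$ diagonal. Dynamical methods, introduced for eigenvectors by Bourgade and Yau \cite{BY}, also identify the limiting law; see \cite{DLY} for general populations. They do not dispense with comparison theorems. For example, the recent proof in \cite{BL2} ends by invoking the comparison of \cite{KY} together with a level repulsion estimate.

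In this paper we give a short proof of Ding's edge and bulk theorems. The outside inputs are the estimates of \cite{KY1} collected in Lemma \ref{lem:input}, on which \cite{D} also rests, and the classical Jacobian of the singular value decomposition. No comparison theorem or level repulsion estimate is quoted.

\paragraph{1.1. Sample covariance matrices with general populations.}
Let $\cI_1=\{1,\dots,M\}$, $\cI_2=\{M+1,\dots,M+N\}$ and $\cI=\cI_1\cup\cI_2$. We write $X=(x_{i\mu}:i\in\cI_1,\ \mu\in\cI_2)$ and fix a small constant $\tau>0$.

\begin{assu}\label{assu:main}
We have $\tau\le N/M\le\tau^{-1}$. The entries of $X$ are real and independent, and there are constants $C_k$ such that
\[
\E x_{i\mu}=0,\qquad \E x_{i\mu}^2=N^{-1},\qquad \E|\sqrt N x_{i\mu}|^k\le C_k\quad(k\ge1).
\]
The $M\times M$ matrix $T$ is deterministic, and $\Sigma:=T^*T=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$ with $\tau\le\sigma_i\le\tau^{-1}$.
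\end{assu}

Put $n=\min(M,N)$ and take any measurable singular value decomposition
\[
Y:=\Sigma^{1/2}X=\sum_{\alpha=1}^n\sqrt{\lambda_\alpha}\,\xi_\alpha\zeta_\alpha^*,
\qquad\lambda_1\ge\dots\ge\lambda_n,\quad \xi_\alpha\in\R^{\cI_1},\ \zeta_\alpha\in\R^{\cI_2}.
\]
Since $T=U\Sigma^{1/2}$ with $U$ orthogonal, the singular vectors of $TX$ are $U\xi_\alpha$ and $\zeta_\alpha$.

\paragraph{1.2. The deformed Marchenko--Pastur law.}
The facts in this paragraph are from \cite[Section 2.2 and Appendix A]{KY1}. For $z\in\mathbb C_+$, the equation
\[
z=f(m),\qquad f(x):=-\frac1x+\frac1N\sum_{i=1}^M\frac1{x+\sigma_i^{-1}},
\]
has a unique solution $m=m(z)\in\mathbb C_+$. It is the Stieltjes transform of a probability measure $\rho$. In $(0,\infty)$, the support of $\rho$ consists of the \emph{bulk components} $[a_{2k},a_{2k-1}]$, $1\le k\le p$. The \emph{edges} $a_1\ge\dots\ge a_{2p}$ are the values $a_k=f(x_k)$ of $f$ at its real critical points. We impose the same regularity as \cite{D}.

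\begin{assu}\label{assu:reg}
(i) For every $k\le 2p$ we have $a_k\ge\tau$, $\min_{j\ne k}|a_k-a_j|\ge\tau$ and $\min_i|x_k+\sigma_i^{-1}|\ge\tau$.

(ii) For every $\tau'>0$, the density of $\rho$ is at least $c(\tau,\tau')>0$ on each interval $[a_{2k}+\tau',a_{2k-1}-\tau']$.
\end{assu}

The numbers $N_k=N\rho([a_{2k},a_{2k-1}])$ are integers with sum $n$. The classical location $\gamma_\alpha$ is defined by $N\rho([\gamma_\alpha,\infty))=\alpha-\frac12$. Writing $\alpha=N_1+\dots+N_{k-1}+l$ with $1\le l\le N_k$, we set
\begin{equation}\label{eq:scales}
l_\alpha:=\min(l,N_k+1-l),\qquad \psi_\alpha:=\Big(\frac{l_\alpha}N\Big)^{1/3},\qquad \Delta_\alpha:=\frac1{N\psi_\alpha}.
\end{equation}
Thus $l_\alpha$ is the label of $\lambda_\alpha$ counted from the nearer end of its component, and $\Delta_\alpha=N^{-2/3}l_\alpha^{-1/3}$ is the typical spacing there.

\paragraph{1.3. Main results.}
An \emph{observable with index $\alpha$} is one of the random variables
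\begin{equation}\label{eq:obs}
N\langle v,\xi_\alpha\rangle\langle w,\xi_\alpha\rangle,\qquad
N\zeta_\alpha(\mu)\zeta_\alpha(\nu),\qquad
\frac{\lambda_\alpha-\gamma_\alpha}{\Delta_\alpha},
\end{equation}
where $v,w\in\R^{\cI_1}$ are deterministic unit vectors and $\mu,\nu\in\cI_2$. Fix $d\in\mathbb N$ and $C_0>0$. Let $Z=(Z_1,\dots,Z_d)$ be a list of observables with indices $\alpha_1,\dots,\alpha_d$, not necessarily distinct, and let $\theta\in C^1(\R^d)$ satisfy
\begin{equation}\label{eq:theta}
|\nabla\theta(x)|\le C_0(1+|x|)^{C_0}.
\end{equation}
Both $Z$ and $\theta$ may depend on $N$. We compare a matrix $X_V$ with the matrix $X_G$ whose entries are independent centered Gaussians of variance $1/N$, keeping $\Sigma$ the same. The two expectations are denoted by $\E^V$ and $\E^G$.

\begin{thm}[Edge universality]\label{thm:edge}
Let $X_V$ and $T$ satisfy Assumptions \ref{assu:main} and \ref{assu:reg}, and fix $\delta\in(0,1)$. There are constants $C,c>0$ such that, whenever $\theta$ satisfies \eqref{eq:theta} and $l_{\alpha_r}\le N^\delta$ for all $r$,
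\begin{equation}\label{eq:main}
\big|[\E^V-\E^G]\,\theta(Z)\big|\le CN^{-c}.
\end{equation}
\end{thm}

\begin{thm}[Bulk universality]\label{thm:bulk}
Let $X_V$ and $T$ satisfy Assumptions \ref{assu:main} and \ref{assu:reg}, and suppose that $\E^Vx_{i\mu}^3=0$ and $\E^Vx_{i\mu}^4=3N^{-2}$ for all $i,\mu$. Then \eqref{eq:main} holds for every $\theta$ satisfying \eqref{eq:theta} and all indices $\alpha_1,\dots,\alpha_d\le n$.
\end{thm}

\begin{rem}
Taking coordinate vectors for $v$ and $w$ gives Theorems 1.6, 1.7, 1.12 and 1.13 of \cite{D}, for one or several bulk components. The third observable in \eqref{eq:obs} gives the joint laws with the eigenvalues. Taking rows of $U$ for $v$ and $w$ gives the left singular vectors of $TX$ itself. The edge theorem is stated in \cite{D} for some $\delta>0$; here every $\delta<1$ is allowed, as in \cite{BKYY} for $\Sigma=I$. Like those of \cite{D}, the theorems compare two ensembles and do not identify the limit.
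\end{rem}

\paragraph{1.4. Relation to earlier proofs.}
The proofs in \cite{KY,D} approximate an eigenvector component by an integral of the Green function over a random interval. They then smooth that interval, with the Poisson kernel at the edge and the Helffer--Sj\"ostrand formula in the bulk, and classify the terms of a resolvent expansion. At the edge, the third order terms need a further expansion in minors. The later schemes of \cite{BL1,O} integrate the Green function around a regularized eigenvalue. None of these steps occurs here. We use three observations.

(i) An isolated eigenvalue, its spectral projection and a measure of its isolation are exact integrals of the Green function over one small circle. A single estimate bounds the derivatives of all three, at the edge and in the bulk alike. Such formulas are classical \cite{K}. The idea of differentiating spectral data under a cutoff on $\sum_{\beta\ne\alpha}(\lambda_\beta-\lambda_\alpha)^{-2}$ is due to Tao and Vu \cite{TV0,TV}, whose eigenvector theorem needs four moments even at the edge. The same quantity is used to transfer level repulsion in \cite{HLY}.

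(ii) The function to be compared is even in all but finitely many columns of $X$, so its third derivative in an entry of such a column is odd. A column and its negative have the same first two moments, and comparing them shows that this derivative has small expectation. It is well known that an index occurring an odd number of times yields a gain \cite{EYY,KY,BKYY,SX}. Those works extract the gain from expansions of the Green function; our argument needs only bounds on derivatives.

(iii) Level repulsion for one of the two ensembles is a hypothesis in \cite{KY}. For $\Sigma=I$ it is derived in \cite{BKYY} from the conditioned log-gases of \cite{BEY}. For general $\Sigma$, the Gaussian eigenvalue density has an extra factor, an integral over the orthogonal group. This factor is symmetric and convex, hence Schur convex \cite{MOA}, so it only pushes eigenvalues apart and can be dropped from an integration by parts.

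To our knowledge, the reflection argument in (ii) and the use of convexity in (iii) are new.

\medskip
Section \ref{sec:tools} recalls the local law and draws its consequences. Theorem \ref{thm:edge} is proved in Section \ref{sec:edge} and Theorem \ref{thm:bulk} in Section \ref{sec:bulk}. The appendix contains the Gaussian computation.

\medskip
\noindent{\bf Conventions.} Constants $C,c>0$ do not depend on $N$, which is always taken large. An event holds \emph{with high probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$ if, for every $\epsilon'>0$, $|A|\le N^{\epsilon'}B$ with high probability. A small parameter $\epsilon\in(0,1/6)$ is used throughout, and $A\lesssim B$ means $|A|\le CN^{C'\epsilon}B$ with $C'$ \emph{independent of $\epsilon$}. For a matrix $A$ we put $A_{\bv\bw}=\langle\bv,A\bw\rangle$. The coordinate vectors of $\R^{\cI}$ are $\be_s$.

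\section{Notations and tools}\label{sec:tools}

Following \cite{KY1}, define the $\cI\times\cI$ matrices
\[
G(z):=\begin{pmatrix}-\Sigma^{-1}&X\\X^*&-z\end{pmatrix}^{-1},\qquad
\Pi(z):=\begin{pmatrix}-\Sigma(1+m(z)\Sigma)^{-1}&0\\0&m(z)\end{pmatrix}.
\]
Note that $\Pi$ is diagonal. Complete $(\zeta_\beta)$ to an orthonormal basis of $\R^{\cI_2}$ and put $\lambda_\beta=0$ for $n<\beta\le N$. By the \emph{spectrum} we mean the list $\lambda_1,\dots,\lambda_N$ of eigenvalues of $X^*\Sigma X$. For $z$ outside it, Schur's complement formula gives
\begin{equation}\label{eq:spectral}
G(z)=-\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}+\sum_{\beta=1}^N\frac{\bu_\beta\bu_\beta^*}{\lambda_\beta-z},
\qquad \bu_\beta:=\begin{pmatrix}\Sigma X\zeta_\beta\\ \zeta_\beta\end{pmatrix}.
\end{equation}
For $\beta\le n$, the upper block of $\bu_\beta$ equals $\sqrt{\lambda_\beta}\,\Sigma^{1/2}\xi_\beta$.

\begin{lem}[Knowles and Yin {\cite[Appendix A, Theorems 3.6 and 3.12]{KY1}}]\label{lem:input}
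Suppose that Assumptions \ref{assu:main} and \ref{assu:reg} hold. Let $z=E+\ii y$, where $0<y\le1$ and $E$ lies in a bulk component at distance $\kappa(E)$ from the nearest edge.
\begin{enumerate}
\item[(a)] We have $|m(z)|\le C$, $\min_i|1+m(z)\sigma_i|\ge c$ and $c\le\im m(z)/\sqrt{\kappa(E)+y}\le C$.
\item[(b)] If $y\ge N^{-1+\epsilon}$ and $\bv,\bw\in\R^{\cI}$ are deterministic vectors of bounded norm, then
\[
G_{\bv\bw}(z)-\Pi_{\bv\bw}(z)\prec\sqrt{\frac{\im m(z)}{Ny}}+\frac1{Ny}.
\]
\item[(c)] For all $\alpha\le n$ we have $\lambda_\alpha-\gamma_\alpha\prec\Delta_\alpha$.
\end{enumerate}
The bounds are uniform in $z,\bv,\bw,\alpha$ and depend on the law of $X$ only through the constants $C_k$.
\end{lem}

The following class contains all the random matrices that we shall meet.

\begin{defn}
A \emph{hybrid} is a matrix with independent entries, each distributed as the corresponding entry of $X_V$, $-X_V$ or $X_G$. The class $\cX$ consists of the matrices obtained from a hybrid by multiplying at most two entries by constants in $[0,1]$. For a function $H$ on $\R^{M\times N}$, let
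\[
\|H\|_{\cX}:=\sup_{X\in\cX}\big(\E|H(X)|^2\big)^{1/2}.
\]
\end{defn}

Parts (b) and (c) hold uniformly on $\cX$. Indeed, instead of multiplying an entry by $t$, multiply it by $t$ or $\sqrt{2-t^2}$ according to an independent fair coin. The resulting matrix satisfies Assumption \ref{assu:main}, and conditioning on two coins multiplies probabilities by at most $4$.

To an index $\alpha\le n$ we attach the following quantities, suppressing $\alpha$ in the notation:
\begin{equation}\label{eq:L}
L:=N^\epsilon\Delta_\alpha,\qquad \eta:=N^{-8\epsilon}L,\qquad z_0:=\gamma_\alpha+\ii L,\qquad
K:=\sum_{\beta=1}^N\frac{L^2}{|\lambda_\beta-z_0|^2}.
\end{equation}
The local law is needed only at the point $z_0$.

\begin{lem}\label{lem:local}
Uniformly for $X\in\cX$ and deterministic $\bv,\bw\in\R^{\cI}$ of bounded norm,
\begin{equation}\label{eq:local}
N\langle\bv,\bu_\alpha\rangle^2\prec1,\qquad K\prec N^{2\epsilon},\qquad
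\sup_z|G_{\bv\bw}(z)-\Pi_{\bv\bw}(z_0)|\prec N^{9\epsilon}\psi_\alpha.
\end{equation}
The supremum is over all $z\in\mathbb C$ with $|z-\gamma_\alpha|\le2L$ at distance at least $\eta/4$ from the spectrum.
\end{lem}

\begin{proof}
By Lemma \ref{lem:input}(a), the density of $\rho$ is comparable to $\sqrt\kappa$, so $\kappa(\gamma_\alpha)\le C\psi_\alpha^2$. Also $L\le N^\epsilon\psi_\alpha^2$. Hence $\im m(z_0)$ and $\|\im\Pi(z_0)\|$ are $O(N^{\epsilon/2}\psi_\alpha)$. Since $(NL)^{-1}=N^{-\epsilon}\psi_\alpha$, part (b) gives $G_{\bv\bw}(z_0)-\Pi_{\bv\bw}(z_0)\prec\psi_\alpha$. Therefore
\begin{equation}\label{eq:ward}
\sum_{\beta=1}^N\frac{L^2\langle\bv,\bu_\beta\rangle^2}{|\lambda_\beta-z_0|^2}=L\im G_{\bv\bv}(z_0)\prec N^{2\epsilon-1}.
\end{equation}
Keeping only the term $\beta=\alpha$ and using (c) proves the first claim, because $\epsilon$ is arbitrary. Summing \eqref{eq:ward} over $\bv=\be_\mu$, $\mu\in\cI_2$, proves the second. For $z$ as in the third, $|z-z_0|\le3L$ and hence $|\lambda_\beta-z_0|\le C(L/\eta)|\lambda_\beta-z|$. By \eqref{eq:spectral}, \eqref{eq:ward} and the Cauchy--Schwarz inequality,
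\[
|G_{\bv\bw}(z)-G_{\bv\bw}(z_0)|\le\frac C\eta\sum_{\beta=1}^N\frac{L^2|\langle\bv,\bu_\beta\rangle\langle\bw,\bu_\beta\rangle|}{|\lambda_\beta-z_0|^2}
\prec\frac{N^{2\epsilon-1}}\eta=N^{9\epsilon}\psi_\alpha.\qedhere
\]
\end{proof}

\section{Singular vectors near the edges}\label{sec:edge}

We cut $\theta(Z)$ off to obtain a smooth function of $X$, bound its derivatives, and replace the entries of $X$ one at a time. The three lemmas of this section hold for arbitrary indices $\alpha_r\le n$.

Subtracting a constant, we assume $\theta(0)=0$. Let $\theta_\epsilon$ be the convolution of $\theta$ with a standard mollifier at scale $N^{-\epsilon}$. By \eqref{eq:theta},
\begin{equation}\label{eq:mollify}
|\theta_\epsilon(x)-\theta(x)|\le CN^{-\epsilon}(1+|x|)^{C_0},\qquad
|\nabla^k\theta_\epsilon(x)|\le CN^{k\epsilon}(1+|x|)^{C_0+1}\quad(0\le k\le6).
\end{equation}
Let $\hat Z$ be obtained from $Z$ by multiplying each observable of the first type in \eqref{eq:obs} by $\lambda_\alpha/\gamma_\alpha$. The singular vector observables in $\hat Z$ then all have the form $N\langle\bv,\bu_\alpha\rangle\langle\bw,\bu_\alpha\rangle$, with
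\[
(\bv,\bw)=\big((\gamma_\alpha\Sigma)^{-1/2}v,\ (\gamma_\alpha\Sigma)^{-1/2}w\big)\qquad\text{or}\qquad(\bv,\bw)=(\be_\mu,\be_\nu).
\]
Let $\cV\subset\R^{\cI}$ be the set of these vectors. There are at most $2d$ of them, and their norms are bounded. By Lemmas \ref{lem:input}(c) and \ref{lem:local}, uniformly on $\cX$,
\begin{equation}\label{eq:Z}
|\hat Z|\prec1,\qquad|\hat Z-Z|\prec N^{-2/3}.
\end{equation}

With $\eta$ as in \eqref{eq:L}, we measure the isolation of $\lambda_\alpha$ by
\[
S_\alpha:=\sum_{\beta\le N,\ \beta\ne\alpha}\frac{\eta^2}{(\lambda_\beta-\lambda_\alpha)^2}.
\]
This is a continuous function of $X$ with values in $[0,\infty]$. The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:gap}
For the Gaussian matrix $X_G$ and every $\alpha\le n$, we have $\mathbb P(S_\alpha>1)\le CN^{-\epsilon}$.
\end{lem}

Fix a smooth function $q$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Define
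\[
F_0:=\prod_{r=1}^dq(S_{\alpha_r}),\qquad F_1:=\theta_\epsilon(\hat Z)F_0,
\]
and let $F$ stand for either function. For a position $e=(i,\mu)$ write $\partial_e=\partial/\partial x_{i\mu}$, and set
\[
\psi:=\max_r\psi_{\alpha_r},\qquad \omega_e:=\psi+\sum_{\bv\in\cV}\big(|\bv(i)|+|\bv(\mu)|\big).
\]
Since $\sum_s|\bv(s)|\le C\sqrt N$ and $N^{-1/3}\le\psi\le1$, we have
\begin{equation}\label{eq:omega}
\omega_e\le C,\qquad\sum_e\omega_e\le CN^2\psi.
\end{equation}

\begin{lem}\label{lem:der}
The function $F$ is smooth on $\R^{M\times N}$. For $1\le k\le6$ and any positions $e_1,\dots,e_k$,
\[
\|\partial_{e_1}\cdots\partial_{e_k}F\|_{\cX}\lesssim\omega:=\max_j\omega_{e_j}.
\]
\end{lem}

\begin{proof}
Fix a matrix $X$ with $S_{\alpha_r}\le2$ for all $r$; near any other matrix $F$ vanishes identically. Let $\alpha$ be one of the $\alpha_r$, and let $\Gamma$ be the circle of radius $\eta/4$ about $\lambda_\alpha(X)$. It encloses no other eigenvalue, and its distance from the spectrum is $\eta/4$. Keep $\Gamma$ fixed and put
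\[
g(z):=\sum_{\mu\in\cI_2}G_{\mu\mu}(z)=\sum_{\beta=1}^N\frac1{\lambda_\beta-z}.
\]
For all matrices near $X$, the residue theorem gives
\begin{equation}\label{eq:contour}
\begin{gathered}
\langle\bv,\bu_\alpha\rangle\langle\bw,\bu_\alpha\rangle=-\frac1{2\pi\ii}\oint_\Gamma G_{\bv\bw}(z)\,dz,\\
\lambda_\alpha-\gamma_\alpha=-\frac1{2\pi\ii}\oint_\Gamma(z-\gamma_\alpha)g(z)\,dz,\qquad
S_\alpha=\frac{\eta^2}{2\pi\ii}\oint_\Gamma\frac{g(z)\,dz}{(z-\lambda_\alpha)^2}.
\end{gathered}
\end{equation}
Thus $F$ is smooth. Write $\partial=\partial_{e_1}\cdots\partial_{e_k}$, and let $I\subset\cI$ be the set of row and column indices of $e_1,\dots,e_k$. Since $\partial_{(i,\mu)}G=-G(\be_i\be_\mu^*+\be_\mu\be_i^*)G$, the derivative $\partial G_{\bv\bw}$ is a sum of $2^kk!$ products
\begin{equation}\label{eq:product}
\pm G_{\bv s_1}G_{t_1s_2}\cdots G_{t_k\bw},\qquad s_j,t_j\in I.
\end{equation}
On $\Gamma$ we have $\|G\|\le C(1+\|X\|^2)/\eta$ by \eqref{eq:spectral}. Consequently $|F|+|\partial F|\le N^C(1+\|X\|)^C$ everywhere. By H\"older's inequality, it is enough to prove that $\partial F\lesssim\omega$ with high probability.

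By Lemma \ref{lem:input}(c), Lemma \ref{lem:local} and \eqref{eq:Z}, we may therefore assume that $|\lambda_\alpha-\gamma_\alpha|\le L$, that $|\hat Z|\lesssim1$, and that
\[
G_{\bv\bw}(z)-\Pi_{\bv\bw}(z_0)\lesssim\psi_\alpha\qquad\text{for all }z\in\Gamma\text{ and }\bv,\bw\in\cV\cup\{\be_s:s\in\cI\}.
\]
The matrix $\Pi(z_0)$ is bounded and diagonal. So each factor of \eqref{eq:product} is $\lesssim1$, the first is $\lesssim\psi_\alpha+|\bv(s_1)|$, and the last is $\lesssim\psi_\alpha+|\bw(t_k)|$. Replace $G(z)$ by $\Pi(z_0)$ in one factor after another. Each error term contains a difference $\lesssim\psi_\alpha$ and, besides it, at least one of the two end factors. Hence, on $\Gamma$,
\begin{equation}\label{eq:key}
\partial G_{\bv\bw}(z)-\mathrm{const}\lesssim\psi_\alpha\Big(\psi_\alpha+\max_{s\in I}\big(|\bv(s)|+|\bw(s)|\big)\Big),
\end{equation}
where $\mathrm{const}$ denotes a quantity independent of $z$. Summing over $\bv=\bw=\be_\mu$ and using $|I|\le12$, we also obtain
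\begin{equation}\label{eq:g}
g(z)-\mathrm{const}\lesssim N\psi_\alpha=\frac1{\Delta_\alpha},\qquad
\partial g(z)-\mathrm{const}\lesssim N\psi_\alpha^2=\frac{\psi_\alpha}{\Delta_\alpha}.
\end{equation}

Now differentiate \eqref{eq:contour}. The constants integrate to zero, and $\eta$ and $L$ equal $\Delta_\alpha$ up to powers of $N^\epsilon$. For $\bv,\bw\in\cV$, the first two formulas give
\[
\partial\big(N\langle\bv,\bu_\alpha\rangle\langle\bw,\bu_\alpha\rangle\big)\lesssim N\Delta_\alpha\psi_\alpha\omega=\omega,
\qquad\partial\lambda_\alpha\lesssim\Delta_\alpha\psi_\alpha.
\]
In the third formula, the kernel $\eta^2(z-\lambda_\alpha)^{-2}$ is bounded on $\Gamma$. Its derivatives in the entries of $X$ are $\lesssim\psi_\alpha$, by the bound on the derivatives of $\lambda_\alpha$. The kernel and these derivatives all have integral zero, so the constants in \eqref{eq:g} again drop out. In each term of Leibniz's rule, either $g$ or the kernel is differentiated, and we get $\partial S_\alpha\lesssim\psi_\alpha$.

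Thus $\partial\hat Z_r\lesssim\omega$ and $\partial S_{\alpha_r}\lesssim\omega$ for all $r$, and the same holds for every nonempty subproduct of $\partial$. The chain rule, \eqref{eq:mollify} and $\omega\le C$ give $\partial F\lesssim\omega$.
\end{proof}

The last ingredient is proved in Section \ref{sec:comparison}.

\begin{lem}\label{lem:comp}
We have $[\E^V-\E^G]F\lesssim\psi$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Here $\psi\le N^{-(1-\delta)/3}$. For a sufficiently small choice of $\epsilon$, Lemma \ref{lem:comp} therefore gives
\begin{equation}\label{eq:both}
\big|[\E^V-\E^G]F_0\big|+\big|[\E^V-\E^G]F_1\big|\le CN^{-\epsilon}.
\end{equation}
Lemma \ref{lem:gap} shows that $\E^G(1-F_0)\le CN^{-\epsilon}$, and by \eqref{eq:both} the same holds for $\E^V$. By \eqref{eq:theta}, \eqref{eq:mollify} and \eqref{eq:Z},
\[
|\theta(Z)-F_1|\le|\theta(Z)-\theta_\epsilon(\hat Z)|+|\theta_\epsilon(\hat Z)|(1-F_0)\prec N^{-\epsilon}+(1-F_0).
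\]
The left side is always at most $N^C(1+\|X\|)^C$. Hence $\E|\theta(Z)-F_1|\le CN^{-\epsilon/2}$ in both ensembles. Together with \eqref{eq:both}, this proves \eqref{eq:main} with $c=\epsilon/2$.
\end{proof}

\subsection{The comparison argument}\label{sec:comparison}

Let $X$ be a hybrid, possibly with one entry set to zero. Let $x$ be its entry at position $e$, and let $X^e$ be $X$ with that entry replaced by $0$. Then $x$ and $X^e$ are independent. If $H$ is $F$ or a derivative of $F$, Taylor's formula with integral remainder and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:taylor}
\E H(X)=\sum_{j<k}\frac{\E x^j}{j!}\,\E\,\partial_e^jH(X^e)+O\big(N^{-k/2}\|\partial_e^kH\|_{\cX}\big).
\end{equation}
Here we used that $X^e+t(X-X^e)\in\cX$ for $0\le t\le1$.

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Pass from $X_G$ to $X_V$ by replacing one entry at a time, and apply \eqref{eq:taylor} with $H=F$ and $k=4$ before and after each step. The terms with $j\le2$ cancel, which leaves
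\begin{equation}\label{eq:lindeberg}
\big|[\E^V-\E^G]F\big|\le CN^{-3/2}\sum_e\big|\E\,\partial_e^3F(X^e)\big|+CN^{-2}\sum_e\|\partial_e^4F\|_{\cX}.
\end{equation}
Here $X^e$ is the hybrid reached at step $e$, with its entry at $e$ set to zero. The second term is $\lesssim\psi$ by Lemma \ref{lem:der} and \eqref{eq:omega}. In the first term, the $O(N)$ positions $(i,\mu)$ with $\be_\mu\in\cV$ contribute $\lesssim N^{-1/2}\le\psi$.

Now let $e=(i,\mu)$ with $\be_\mu\notin\cV$. Changing the sign of column $\mu$ preserves the spectrum, and changes $\bu_\alpha$ only by the sign of its coordinate $\mu$. So $F$ is even in this column, and $H:=\partial_e^3F$ is odd. If $\tilde X^e$ denotes $X^e$ with column $\mu$ negated, then
\[
2\,\E H(X^e)=\E H(X^e)-\E H(\tilde X^e).
\]
Pass from $X^e$ to $\tilde X^e$ by negating one entry at a time. A centered variable and its negative have the same first two moments, so \eqref{eq:taylor} with $k=3$ and Lemma \ref{lem:der} give
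\[
|\E H(X^e)|\le CN^{-3/2}\sum_{j\in\cI_1}\|\partial_{(j,\mu)}^3\partial_{(i,\mu)}^3F\|_{\cX}
\lesssim N^{-3/2}\sum_{j\in\cI_1}\big(\omega_{(i,\mu)}+\omega_{(j,\mu)}\big).
\]
By \eqref{eq:omega}, these positions contribute $\lesssim N^{-3}\cdot2M\sum_e\omega_e\lesssim\psi$ to \eqref{eq:lindeberg}.
\end{proof}

\section{Singular vectors in the bulk}\label{sec:bulk}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Replace the entries one at a time as before, now using \eqref{eq:taylor} with $H=F$ and $k=5$. Since four moments match, only the remainders survive. By Lemma \ref{lem:der} and \eqref{eq:omega},
\[
\big|[\E^V-\E^G]F\big|\le CN^{-5/2}\sum_e\|\partial_e^5F\|_{\cX}\lesssim N^{-1/2}.
\]
For small $\epsilon$ this gives \eqref{eq:both}. The derivation of \eqref{eq:main} from \eqref{eq:both} used no restriction on the indices.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:gap}}\label{app}

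In this appendix $X=X_G$, the letters $j,k\le n$ label eigenvalues, and $\partial_j=\partial/\partial\lambda_j$. In singular value coordinates, Lebesgue measure on $\R^{M\times N}$ is a constant times the product of the uniform measures on the two frames and $W(\lambda)\,d\lambda$, where
\[
W(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)\prod_j\lambda_j^h,\qquad h=\tfrac12(|M-N|-1);
\]
see \cite{J}. The density of $Y$ is proportional to $\exp(-\frac N2\operatorname{Tr}\Sigma^{-1}YY^*)$. So on $\{\lambda_1>\dots>\lambda_n>0\}$ the eigenvalues have density proportional to $W\Phi$, with
\[
\Phi(\lambda)=\int_{O(M)}\exp\Big(-\frac N2\sum_{j\le n}\lambda_j(O^*\Sigma^{-1}O)_{jj}\Big)\,dO.
\]
The function $\Phi$ is symmetric, and it is convex because it is an average of exponentials of linear forms. With $\lambda_j+\lambda_k$ and the other variables fixed, it is thus an even convex function of $\lambda_j-\lambda_k$. Hence
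\begin{equation}\label{eq:schur}
(\partial_j-\partial_k)\Phi\ge0\qquad(j<k).
\end{equation}

Choose a smooth $\chi:\R\to[0,1]$ with $|\chi'|\le2/L$, such that $\chi(t)=1$ for $|t-\gamma_\alpha|\le L$ and $\chi(t)=0$ for $|t-\gamma_\alpha|\ge2L$. Put $\chi_j=\chi(\lambda_j)$. We claim that
\begin{equation}\label{eq:A}
A:=\sum_{j<k}\frac{\chi_j\chi_k}{\lambda_j-\lambda_k}\qquad\text{satisfies}\qquad \E A\le\frac CL\,\E(1+K)^3.
\end{equation}
Consider the vector field that pushes apart each pair of eigenvalues near $\gamma_\alpha$:
\[
\mathcal D:=\sum_{j<k}\chi_j\chi_k(\partial_j-\partial_k)=\sum_jV_j\partial_j,\qquad
V_j=\chi_js_j,\qquad s_j=\sum_{k>j}\chi_k-\sum_{k<j}\chi_k.
\]
The function $V_jW\Phi$ vanishes at both ends of the range of $\lambda_j$, so $\int\partial_j(V_jW\Phi)\,d\lambda=0$. Sum over $j$ and use $\mathcal D\Phi\ge0$, which follows from \eqref{eq:schur}. This gives
\begin{equation}\label{eq:ibp}
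\E\,\mathcal D\log W\le-\E\sum_j\partial_jV_j.
\end{equation}

Let $J=\{j:|\lambda_j-\gamma_\alpha|\le4L\}$. Then $|s_j|\le|J|\le17K$, and $V_j=0$ for $j\notin J$. Since $\partial_jV_j=\chi'(\lambda_j)s_j$, the right side of \eqref{eq:ibp} is at most $C\,\E K^2/L$. On the left side,
\begin{equation}\label{eq:split}
\mathcal D\log W=\sum_{\substack{j<k\\ j,k\in J}}\frac{V_j-V_k}{\lambda_j-\lambda_k}+\sum_{k\notin J}R(\lambda_k)+hR(0),
\end{equation}
where
\[
R(t):=\sum_{j\in J}\frac{V_j}{\lambda_j-t}=-\sum_{\substack{j<k\\ j,k\in J}}\frac{\chi_j\chi_k(\lambda_j-\lambda_k)}{(\lambda_j-t)(\lambda_k-t)}.
\]
For $|t-\gamma_\alpha|\ge4L$, the last expression shows that $|R(t)|\le CK^2L/|t-z_0|^2$. So the second term of \eqref{eq:split} is $O(K^3/L)$. The third is $O(NLK^2)=O(K^2/L)$, because $\gamma_\alpha\ge\tau$ and $NL^2\le1$. For the first term, note that $s_j-s_k\ge\chi_k$ when $j<k$, and therefore
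\[
V_j-V_k=\chi_j(s_j-s_k)+(\chi_j-\chi_k)s_k\ge\chi_j\chi_k-\frac{CK}L(\lambda_j-\lambda_k).
\]
The first term is thus at least $A-CK^3/L$. Inserting these bounds in \eqref{eq:ibp} proves \eqref{eq:A}.

Since $K\prec N^{2\epsilon}$ and $K\le N$, we obtain $\E(\eta A)\le CN^{7\epsilon}\eta/L=CN^{-\epsilon}$. By Markov's inequality and Lemmas \ref{lem:input}(c) and \ref{lem:local}, with probability $1-O(N^{-\epsilon})$ we have
\[
\eta A\le\tfrac12,\qquad|\lambda_\alpha-\gamma_\alpha|\le L/2,\qquad K\le N^{3\epsilon}.
\]
On this event, the eigenvalues within distance $L$ of $\gamma_\alpha$ contribute at most $(\eta A)^2\le\frac14$ to $S_\alpha$. The others satisfy $|\lambda_\beta-z_0|^2\le8(\lambda_\beta-\lambda_\alpha)^2$, so they contribute at most $8K\eta^2/L^2=o(1)$. Hence $S_\alpha\le1$. \qed

\begin{thebibliography}{99}

\bibitem{BL1} L.~Benigni and P.~Lopatto. Optimal delocalization for generalized Wigner matrices. {\em Adv. Math.}, 396:108109, 2022.

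\bibitem{BL2} L.~Benigni and P.~Lopatto. Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419, 2026.

\bibitem{BKYY} A.~Bloemendal, A.~Knowles, H.-T. Yau, and J.~Yin. On the principal components of sample covariance matrices. {\em Probab. Theory Related Fields}, 164:459--552, 2016.

\bibitem{BEY} P.~Bourgade, L.~Erd\H os, and H.-T. Yau. Edge universality of beta ensembles. {\em Comm. Math. Phys.}, 332:261--353, 2014.

\bibitem{BY} P.~Bourgade and H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. {\em Comm. Math. Phys.}, 350:231--278, 2017.

\bibitem{D} X.~Ding. Singular vector distribution of sample covariance matrices. arXiv:1611.01837, 2016.

\bibitem{DLY} X.~Ding, Y.~Li, and F.~Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. Preprint, 2024.

\bibitem{EYY} L.~Erd\H os, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. {\em Adv. Math.}, 229:1435--1515, 2012.

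\bibitem{HLY} J.~Huang, B.~Landon, and H.-T. Yau. Bulk universality of sparse random matrices. {\em J. Math. Phys.}, 56:123301, 2015.

\bibitem{J} A.~T. James. Normal multivariate analysis and the orthogonal group. {\em Ann. Math. Statist.}, 25:40--75, 1954.

\bibitem{K} T.~Kato. {\em Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.

\bibitem{KY} A.~Knowles and J.~Yin. Eigenvector distribution of Wigner matrices. {\em Probab. Theory Related Fields}, 155:543--582, 2013.

\bibitem{KY1} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. {\em Probab. Theory Related Fields}, 169:257--352, 2017.

\bibitem{MP} V.~Marchenko and L.~Pastur. Distribution of eigenvalues for some sets of random matrices. {\em Math. USSR-Sb.}, 1:457--483, 1967.

\bibitem{MOA} A.~Marshall, I.~Olkin, and B.~Arnold. {\em Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.

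\bibitem{O} M.~Osman. Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices. arXiv:2609.11630, 2026.

\bibitem{SX} K.~Schnelli and Y.~Xu. Convergence rate to the Tracy--Widom laws for the largest eigenvalue of sample covariance matrices. arXiv:2108.02728, 2021.

\bibitem{TV0} T.~Tao and V.~Vu. Random matrices: universality of local eigenvalue statistics. {\em Acta Math.}, 206:127--204, 2011.

\bibitem{TV} T.~Tao and V.~Vu. Random matrices: universal properties of eigenvectors. {\em Random Matrices Theory Appl.}, 1:1150001, 2012.

\end{thebibliography}

\end{document}
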